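# Optimization in the space of measures as sampling: High-accuracy minimization of mean-field free energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a free energy over probability measures on $\mathbb R^n$: the sum of a potential energy, a pairwise interaction energy, and the negative entropy. The minimizer is a stationary law of the mean-field Langevin dynamics. Known general algorithms approximate it with particles, at a cost polynomial in the inverse accuracy $1/\delta$. We show that a polynomial in $\log(1/\delta)$ is enough.

We assume that the potentials have bounded Hessians, and that the free energy has a unique minimizer and is gradient dominated in the Wasserstein metric. We assume neither convexity nor weak interaction. Our algorithm outputs a point whose law is within $\delta$ of the minimizer, in free energy and in relative entropy. It makes a number of value and gradient queries that is polynomial in $n$, the condition number, the initial gap, and $\log(1/\delta)$. It cancels the finite-sample bias by giving the particles complex weights.

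We also prove two lower bounds in dimension one. Evaluating a density ratio of the minimizer takes $\delta^{-\Omega(1)}$ queries in the worst case. So does sampling, if the entropy is replaced by the quadratic porous medium energy.

## 1 Introduction

We study which optimization problems in the space of measures can be solved to high accuracy by an algorithm that runs in space. The Langevin dynamics is the Wasserstein gradient flow of relative entropy (Jordan et al., 1998). From this viewpoint, Wibisono (2018) argued that bias should not be an inevitable cost of discretization, since gradient descent has none. He asked for an implementable and consistent algorithm that converges exponentially fast under gradient domination, which for relative entropy is the logarithmic Sobolev inequality (LSI). For smooth potentials, the proximal sampler is such an algorithm (Chen, Chewi, Salim and Wibisono, 2022).

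Wibisono lists three classes of functionals: potential, internal, and interaction energies. Relative entropy uses the first two. Adding the third gives the free energy
$$F(\rho)=\int f\,d\rho+\frac12\iint W(x,y)\,\rho(dx)\rho(dy)+\int\rho\log\rho, \tag{1}$$
which describes granular media, mean-field spin systems, and wide two-layer neural networks with squared loss. The same question can be asked for it:

> *Under gradient domination alone, can an implementable algorithm minimize the free energy to accuracy $\delta$ at a cost polylogarithmic in $1/\delta$?*

There is now a second source of bias. The drift of the gradient flow depends on the current law, which an algorithm sees only through samples. The standard remedy is to simulate $N$ interacting particles. The error is then controlled by propagation of chaos (Chen, Ren and Wang, 2022; Suzuki et al., 2023; Kook et al., 2024), and it is a power of $1/N$ even if the particle system is sampled exactly; see Example 3. The virtual particle method of Tankala et al. (2025) avoids propagation of chaos, but its cost is also a power of $1/\delta$. Extrapolation in $N$ gives higher polynomial orders for expectations of smooth functionals (Chassagneux et al., 2022), but it does not produce samples. Gradient domination of $F$ has been studied in connection with the LSI of the particle system (Delgadino et al., 2023; Monmarché, 2026). To our knowledge, no polylogarithmic bound was known for general pairwise interactions, even when $f$ and $W$ are strongly convex.

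High-accuracy samplers for a fixed target do not apply directly. The minimizer $\nu$ is proportional to $\exp(-f-\int W(\cdot,y)\,\nu(dy))$, so its potential depends on $\nu$ itself. We show that evaluating this potential to accuracy $\delta$ takes a power of $1/\delta$ queries. Unbiased light-tailed estimates of its gradient would suffice (Chen, Chewi, Daskalakis and Rakhlin, 2026), but the obvious estimates require samples from $\nu$.

We answer the question positively when $f$ and $W$ have bounded Hessians and the minimizer is unique (Theorem 1). The proof has two main ingredients.

First, gradient domination forces the minimizer to be nondegenerate. The measure $\nu$ satisfies the ordinary LSI, and the equation that defines $\nu$ is linearly stable, both with polynomial constants. Given a rough approximation $p$ of $\nu$, we can therefore compute $d\nu/dp$, up to normalization, by an iteration that depends holomorphically on $p$.

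Second, a holomorphic function of $p$ can be estimated from samples with exponentially small bias. We evaluate it at a combination of $m$ empirical measures, with complex weights that sum to one and whose next $m-1$ power sums vanish. The estimate still fluctuates, but its bias is $O(2^{-m})$. We use it as an acceptance probability, where only the bias matters. The algorithm thus samples from $\nu$ to high accuracy without ever computing the density of $\nu$ to high accuracy.

The entropy is important here. If it is replaced by the porous medium energy $\frac12\int\rho^2$, then the conclusion fails, even for a strongly convex problem in dimension one (Theorem 11).

## 2 Minimizing the free energy in the space of measures

Let $\mathcal P$ be the space of probability measures on $\mathbb R^n$ with finite second moment, and let $W_1\le W_2$ be the Wasserstein distances. We set $F(\rho)=+\infty$ if $\rho$ has no density. We write $H_\nu(\rho)=\int\rho\log\frac\rho\nu$ for the relative entropy and $J_\nu(\rho)=\int\rho\,|\nabla\log\frac\rho\nu|^2$ for the relative Fisher information.

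### 2.1 Gradient domination of the free energy

Let
$$U(x,y)=f(x)+f(y)+W(x,y),\qquad U_\rho(x)=\int U(x,y)\,\rho(dy).$$
For symmetric $W$, the Wasserstein gradient of $F$ at $\rho$ is $\nabla\log\rho+\nabla U_\rho$. Its squared norm is
$$J(\rho)=\int|\nabla\log\rho+\nabla U_\rho|^2\,d\rho,$$
which is $+\infty$ if $\rho$ has infinite Fisher information. We make two assumptions.

* **(A1) Smoothness.** The functions $f$ and $W$ are $C^2$, $W(x,y)=W(y,x)$, and $\sup\|\nabla^2f\|_{\rm op}+\sup\|\nabla^2W\|_{\rm op}\le L$.
* **(A2) Gradient domination.** The functional $F$ has a unique minimizer $\nu\in\mathcal P$. For some $0<\alpha\le L$, we have $J(\rho)\ge2\alpha\,(F(\rho)-F(\nu))$ whenever $F(\rho)<\infty$.

The condition number is $\kappa=L/\alpha$. When $W=0$, assumption (A2) is the LSI. It also covers the two standard convex settings.

**Example 1 (Displacement convexity).** Let $f$ be $\alpha$-strongly convex, and let $W(x,y)$ be an even convex function of $x-y$. Then (A2) holds (Carrillo et al., 2003).

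**Example 2 (Linear convexity).** Let $W$ be a positive semidefinite kernel, and suppose each Gibbs measure proportional to $e^{-U_\rho}$ satisfies the LSI with constant $\alpha$. Then (A2) holds (Nitanda et al., 2022; Chizat, 2022). This includes two-layer networks with bounded smooth neurons, squared loss, and weight decay.

### 2.2 The bias of the particle approximation

The $N$-particle approximation samples from the density proportional to $\exp(-\frac1{2N}\sum_{i,j}U(x_i,x_j))$ and returns $x_1$.

**Example 3 (Particles with quadratic interaction).** Let $f(x)=\frac12|x|^2$ and $W(x,y)=\frac12|x-y|^2$. Then $\nu=\mathcal N(0,\frac12I)$. The particle potential is $\frac12\sum_i|x_i|^2+\frac12\sum_i|x_i-\bar x|^2$, where $\bar x$ is the average of the particles. Hence $x_1\sim\mathcal N(0,\frac12(1+\frac1N)I)$. Relative entropy $\delta$ requires $N$ of order $\sqrt{n/\delta}$.

### 2.3 Minimization to high accuracy

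A *query* returns the value and gradient of $f$ or of $W$ at one point. The other operations we count are real arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian draws. The weights $w_j$ of §3 do not depend on $f$ or $W$, and we treat them as precomputed.

**Theorem 1.** *There are a universal constant $C$ and a randomized algorithm with the following property. Assume (A1) and (A2). The algorithm is given $n$, $L$, $\alpha$, a bound $\Delta\ge F(\mathcal N(0,I/L))-F(\nu)$, and $\delta\in(0,\frac12)$. It outputs a point whose law $\rho$ satisfies*
$$F(\rho)-F(\nu)\le\delta\qquad\text{and}\qquad H_\nu(\rho)\le\delta .$$
*On every run, the number of queries and other operations is at most*
$$\big(n+\kappa+\Delta+\log(1/\delta)\big)^C.$$

Here $\rho$ is the law of the output over all the randomness of the algorithm. Independent runs give independent samples. We have not tried to optimize $C$, and our proof gives a large value.

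**Conventions.** By rescaling space we assume $L=1$, so $\alpha=1/\kappa$. Let $\rho_0=\mathcal N(0,I)$ and
$$\Lambda=\big\lceil C_0\big(n+\kappa+\Delta+\log(1/\delta)\big)\big\rceil,$$
where $C_0$ is a large universal constant, chosen last. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mathrm{poly}$ for a quantity bounded by $C\Lambda^C$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-\Lambda}$. For large $C_0$, each negligible quantity below is smaller than $\delta$ and than each inverse polynomial that we use.

### 2.4 Nondegeneracy of the minimizer

Define the centered kernel
$$k(x,y)=U(x,y)-U(x,0)-U(0,y)+U(0,0).$$
By (A1), $|k(x,y)|\le|x||y|$ and $|\nabla_xk(x,y)|\le|y|$. For a signed or complex measure $\sigma$, write
$$k_\sigma(x)=\int k(x,y)\,\sigma(dy),\qquad k[\sigma]=\iint k\,d\sigma\,d\sigma.$$
Let $M=\sqrt n+\sqrt{2\kappa\Delta}$. The following lemma is proved in Appendix A.

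**Lemma 2.** *Assume (A1) and (A2), with $L=1$. Let $\rho\in\mathcal P$.*

1. *We have $F(\rho)-F(\nu)\ge\frac\alpha2W_2(\rho,\nu)^2$. In particular, $\int|x|^2d\nu\le M^2$.*
2. *We have $\nu\propto e^{-U_\nu}$ and*
$$F(\rho)-F(\nu)=H_\nu(\rho)+\tfrac12k[\rho-\nu],\qquad |k[\rho-\nu]|\le W_1(\rho,\nu)^2.$$
3. *If $g$ is real and bounded with $\int g\,d\nu=0$, then $k[g\nu]\ge-\frac1{1+\alpha}\int g^2d\nu$.*
4. *The measure $\nu$ satisfies the LSI $J_\nu\ge2\lambda H_\nu$ with $\lambda=c/(\kappa M)^4\le1$.*

## 3 Removing bias with complex weights

Suppose we want to estimate a nonlinear function of a measure $p$ from independent empirical measures $P_1,\dots,P_m$ of $p$. If we evaluate it at $\sum_jw_jP_j$ with $\sum_jw_j=1$, then the leading bias is proportional to $\sum_jw_j^2$. Real weights cannot make this sum vanish, but complex weights can.

Define $w_1,\dots,w_m\in\mathbb C$ by
$$\prod_{j=1}^m(1+w_jt)=\sum_{l=0}^m\frac{t^l}{l!}.$$
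The logarithm of the right side is $t+O(t^{m+1})$. Moreover, the right side has no zero in $|t|\le\frac12$, because $e^{1/2}-1<1$. Therefore
$$\sum_jw_j=1,\qquad\sum_jw_j^l=0\quad(2\le l\le m),\qquad|w_j|\le2. \tag{2}$$
Weights with prescribed power sums are known in approximation theory (Danchenko, 2008) and as complex step sizes for the Euler method (George et al., 2021). We use them to cancel sampling noise.

**Example 4 (Two batches).** For $m=2$ the weights are $(1\pm i)/2$. If $X_1,X_2$ are independent real variables with mean $\mu$, then $\operatorname{Re}\,(w_1X_1+w_2X_2)^2=X_1X_2$. This is an unbiased estimate of $\mu^2$.

**Lemma 3.** *Let $G$ be symmetric and holomorphic on $\{z\in\mathbb C^m:\max_j|z_j|<5\}$, with $|G|\le2$. Suppose $\partial G/\partial z_1=0$ whenever $z_1=0$. Then $|G(w)-G(0)|\le2^{1-m}$.*

*Proof.* Let $G_l$ be the homogeneous part of $G$ of degree $l$, where $1\le l\le m$. It is a symmetric polynomial, so it is a linear combination of products of the power sums $s_i=\sum_jz_j^i$ with $i\le l$. Among these products, only $s_1^l$ contains the monomial $z_1\cdots z_l$. By hypothesis $G$ does not contain this monomial, so the coefficient of $s_1^l$ is zero. All the other products vanish at $w$ by (2). Thus $G_l(w)=0$.

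The function $t\mapsto G(tw)-G(0)$ is therefore holomorphic near the disc $|t|\le2$, bounded by $4$, and has a zero of order at least $m+1$ at the origin. By the Schwarz lemma, its modulus at $t=1$ is at most $4\cdot2^{-(m+1)}$. $\square$

## 4 The algorithm with complex weights

By Lemma 2 and Herbst's argument, $\nu(|x|\ge t)\le e^{-\lambda t^2/8}$ for $t\ge2M$. Let $\Omega$ be the closed ball about the origin of radius $R=C(M+\Lambda)/\lambda$. For $C$ large enough, the tail bound gives
$$\int_{\Omega^c}\big(e^{32M^2/\lambda}+e^{4M|x|}\big)\,d\nu\le e^{-\Lambda}. \tag{3}$$
We set
$$B=R^2,\qquad\eta=\frac1{1+B},\qquad T=\Big\lceil\frac{16\Lambda}{\eta\alpha}\Big\rceil,\qquad m=2\Lambda,\qquad\gamma=c_0\Big(\frac\alpha B\Big)^4,$$
where the small universal constant $c_0$ is fixed in Appendix B.4. The numbers $R,B,T,m,1/\gamma$ are all $\mathrm{poly}$, and $|k|\le B$ on $\Omega\times\Omega$. From now on, $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. Lemmas 4–8 are proved in Appendix B.

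### 4.1 A pilot measure

We begin with a sampler of low accuracy. It is a minibatch form of the virtual particle method of Tankala et al. (2025).

**Lemma 4.** *For $\xi\in(0,1)$, we can sample from a law $\bar\rho$ with $W_2(\bar\rho,\nu)\le\xi$, at cost at most $(\Lambda/\xi)^C$.*

We only use this with $1/\xi=\mathrm{poly}$, to obtain a rough estimate of the potential $U_\nu$.

**Lemma 5.** *At cost $\mathrm{poly}$, we can construct an empirical measure $\hat\rho$ on $\Omega$ such that, with probability at least $1-2e^{-\Lambda}$, the function $u=k_{\hat\rho}-k_\nu$ satisfies*
$$|\nabla u|\le\gamma/R\ \text{ on }\Omega,\qquad|\nabla u|\le4M\ \text{ on }\mathbb R^n. \tag{4}$$

We call $\hat\rho$ the *pilot*, and we say it is *good* if (4) holds. Since $u(0)=0$, a good pilot has $\|u\|_\infty\le\gamma$. For a good pilot, let
$$\pi\propto e^{-U_{\hat\rho}}\propto e^{-u}\nu,\qquad p=\pi(\,\cdot\mid\Omega).$$
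The potential $U_{\hat\rho}$ is a finite sum, so we can evaluate it exactly and run the proximal sampler on it.

**Lemma 6.** *There is a routine of cost $\mathrm{poly}$ that, given a pilot, either returns a point of $\Omega$ or aborts. For every pilot, the returned point has a sub-probability density bounded by $e^{\mathrm{poly}}$. For a good pilot, the law of the outcome is within negligible total variation distance of $p$.*

### 4.2 The self-consistency equation at a complex measure

Fix a good pilot, and let $\nu'=\nu(\,\cdot\mid\Omega)$. Then $\nu'\propto e^up$, so it remains to reweight $p$ by the unknown function $e^u$. Write $q(\varphi)=\int\varphi\,dq$. Up to a negligible truncation error, $u$ solves
$$u=k_{\hat\rho}-\frac{k_{e^up}}{p(e^u)}.$$
For a complex measure $q$ on $\Omega$, define functions $v_t=v_t(\,\cdot\,;q)$ on $\Omega$ by the damped iteration
$$v_0=0,\qquad v_{t+1}=(1-\eta)v_t+\eta\Big(k_{\hat\rho}-\frac{k_{e^{v_t}q}}{q(e^{v_t})}\Big). \tag{5}$$
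If $q$ has $\mathrm{poly}$ atoms, then $v_T(x;q)$ can be computed at cost $\mathrm{poly}$, by tracking $v_t$ at the atoms and at $x$.

An empirical measure is far from $p$ in total variation. However, (5) tests $q$ against only a small class of functions. Let $|\tau|$ denote the total variation norm of a complex measure $\tau$ on $\Omega$, and define
$$\mathcal V=\{k_\tau:\ |\tau|\le30m,\ \|k_\tau\|_\infty\le\tfrac1{10}\},$$
$$\mathcal F=\{e^v:v\in\mathcal V\}\cup\{B^{-1}k(x,\cdot)\,e^v:x\in\Omega,\ v\in\mathcal V\}.$$
Put $\|q\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|q(\varphi)|$, so that $\|q\|_{\mathcal F}\le2|q|$.

**Lemma 7.** *Suppose the pilot is good, $|q|\le11m$, and $\|q-p\|_{\mathcal F}\le\gamma$. Then $v_t\in\mathcal V$ and $|q(e^{v_t})|\ge\frac12$ for all $t$. Furthermore,*
$$\|v_T-u\|_\infty\le\mathrm{poly}\cdot\big(\|q-p\|_{\mathcal F}+e^{-\Lambda}\big).$$

**Lemma 8.** *There is $N=\mathrm{poly}$ such that the empirical measure $P$ of $N$ independent samples from $p$ satisfies $\|P-p\|_{\mathcal F}\le\gamma/(11m)$ with probability at least $1-e^{-\Lambda}$.*

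### 4.3 The acceptance step

Let $P_1,\dots,P_m$ be independent copies of $P$. For $x\in\Omega$, define
$$a(x)=\frac12\operatorname{Re}\exp\Big(v_T\Big(x;\ \sum_{j=1}^mw_jP_j\Big)\Big). \tag{6}$$
If the iteration divides by zero, or if the result is outside $[0,1]$, set $a(x)=0$.

**Lemma 9.** *For a good pilot, $\sup_{x\in\Omega}\big|\mathbb E\,a(x)-\frac12e^{u(x)}\big|$ is negligible.*

*Proof.* Let $E_j$ be the event $\|P_j-p\|_{\mathcal F}\le\gamma/(11m)$, and let $E=\bigcap_jE_j$. Given $E$, the $P_j$ are still independent and identically distributed. Let $p'=\mathbb E[P_1\mid E]$ be their mean measure. By convexity, $\|p'-p\|_{\mathcal F}\le\gamma/(11m)$. Since $\mathbb EP_1=p$ and $\mathbb P(E_1^c)\le e^{-\Lambda}$, we also have $|p'-p|\le2e^{-\Lambda}$.

For $\max_j|z_j|<5$, put
$$q(z)=p'+\sum_jz_j(P_j-p'),\qquad G(z)=\mathbb E\big[\exp v_T(x;q(z))\,\big|\,E\big].$$
On $E$ we have $|q(z)|\le1+10m\le11m$, and likewise $\|q(z)-p\|_{\mathcal F}\le\gamma$. By Lemma 7, the denominators in (5) stay away from zero. Hence $\exp v_T(x;q(z))$ is holomorphic in $z$, and its modulus is at most $e^{1/10}$. It follows that $G$ is holomorphic and bounded by $2$, and we may differentiate under the expectation. It is also symmetric.

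We claim that the derivative of $v_t(x;q)$ in the direction of a measure $\sigma$ has the form $\int D_t(x,y;q)\,\sigma(dy)$, with $D_t(\cdot,\cdot;q)$ bounded and measurable. This follows by induction from (5) and the quotient rule. Indeed, for bounded $\varphi$, the derivative of $q(\varphi e^{v_t})$ is
$$\int\Big[\varphi(y)e^{v_t(y)}+q\big(\varphi\,e^{v_t}D_t(\cdot,y;q)\big)\Big]\sigma(dy).$$
When $z_1=0$, the measure $q(z)$ does not depend on $P_1$, and the direction $P_1-p'$ has conditional mean zero. So $\partial G/\partial z_1=0$ there. Lemma 3 gives $|G(w)-G(0)|\le2^{1-m}$, which is negligible.

By Lemma 7, $G(0)=\exp v_T(x;p')$ differs negligibly from $e^{u(x)}$. By (2), $q(w)=\sum_jw_jP_j$. On $E$ we have $|v_T|\le\frac1{10}$, so the expression (6) lies in $[0,1]$, and $\mathbb E[a(x)\mid E]=\frac12\operatorname{Re}G(w)$. Finally, $\mathbb P(E^c)\le me^{-\Lambda}$. $\square$

Rejection sampling depends on a random acceptance probability only through its mean. This principle also underlies Bernoulli factories (Nacu and Peres, 2005) and the samplers of Chen, Chewi, Daskalakis and Rakhlin (2026). It gives the following algorithm.

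1. Construct a pilot by Lemma 5.
2. Repeat the following trial up to $3\Lambda$ times, with fresh randomness each time.
   * Call the routine of Lemma 6 to obtain a proposal $X$ and $m$ batches of $N$ points. If any call aborts, the trial fails.
   * Compute $a(X)$ from the batches by (6). With probability $a(X)$, output $X$ and stop.
3. If no proposal was accepted, output a sample from $\rho_0$.

### 4.4 Proof of Theorem 1

Each step has cost $\mathrm{poly}$ on every run.

Fix a good pilot. By Lemma 6, the $mN+1$ outcomes in a trial are within negligible total variation distance of independent samples from $p$. By Lemma 9, the sub-probability law of the accepted point is then within negligible distance of
$$\tfrac12e^up=\tfrac12p(e^u)\,\nu'.$$
Thus a trial succeeds with probability at least $\frac13$, and all trials fail with probability at most $e^{-\Lambda}$. By (3), $\nu'$ is within $e^{-\Lambda}$ of $\nu$.

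Now average over the pilot, which is bad with negligible probability. The output law is $\rho=(1-\beta)\mu+\beta\rho_0$, where $\beta$ and $|\mu-\nu|$ are negligible. The measure $\mu$ is supported in $\Omega$, and by Lemma 6 its density is at most $e^{\mathrm{poly}}$.

On $\Omega$, the function $\log\nu$ is $\mathrm{poly}$-Lipschitz by (8) in Appendix B, and $\nu(\Omega)\ge\frac12$. Hence $\nu\ge e^{-\mathrm{poly}}$ on $\Omega$, and $h=d\mu/d\nu\le e^{\mathrm{poly}}$. The inequality
$$h\log h-h+1\le|h-1|\max\{1,\log h\}$$
shows that $H_\nu(\mu)\le\mathrm{poly}\cdot|\mu-\nu|$. By Lemma 2,
$$H_\nu(\rho_0)\le\Delta+\tfrac12W_1(\rho_0,\nu)^2\le(1+\kappa)\Delta.$$
So $H_\nu(\rho)$ is negligible, by convexity.

The LSI implies Talagrand's inequality $W_2(\rho,\nu)^2\le\frac2\lambda H_\nu(\rho)$ (Otto and Villani, 2000). Lemma 2 then gives $F(\rho)-F(\nu)\le(1+\frac1\lambda)H_\nu(\rho)$, which is also negligible. Taking $C_0$ large makes both quantities at most $\delta$. $\square$

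## 5 Limits of high-accuracy algorithms

In this section $n=1$. Algorithms may be randomized and adaptive, and they make at most $Q\ge1$ queries on every run. The proofs are in Appendix C.

First, Theorem 1 cannot be obtained by computing the potential of $\nu$ and then calling a sampler.

**Proposition 10.** *Let $W(x,y)=xy$. Suppose that, for every smooth $f$ with $\frac12\le f''\le\frac32$, an algorithm estimates $\log(\nu(1)/\nu(0))$ within $\delta$ with probability at least $\frac23$. Then $Q\ge c\,\delta^{-1/3}$.*

Second, Theorem 1 does not extend to all displacement convex internal energies. Consider
$$F_2(\rho)=\int f\,d\rho+\frac12\int\rho^2,\qquad\tfrac12\le f''\le\tfrac32.$$
This functional is strongly displacement convex (McCann, 1997). It is therefore gradient dominated and has a unique minimizer.

**Theorem 11.** *Suppose that, for every smooth $f$ with $\frac12\le f''\le\frac32$, the output law of an algorithm is within total variation distance $\delta$ of the minimizer of $F_2$. Then $Q\ge c\,\delta^{-1/12}$.*

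The minimizer of $F_2$ is the positive part of a constant minus $f$. It does not depend analytically on that constant, and the proof exploits this.

## 6 Discussion and future work

We have shown that the bias of particle methods is not a barrier for smooth pairwise free energies. If such a free energy has a unique minimizer, then gradient domination, which makes its gradient flow converge exponentially fast, also yields an implementable algorithm of polylogarithmic cost.

Our bound is polynomial in $\log(1/\delta)$, whereas gradient descent in space achieves a linear dependence. Our output is also approximate for each fixed $\delta$.

**Question 1.** *Under (A1) and (A2), can the cost be made linear in $\log(1/\delta)$? Can we sample from $\nu$ exactly, at polynomial expected cost?*

It would also be useful to reduce the exponents of $n$ and $\kappa$, and to allow a continuum of minimizers. Lemma 3 uses only symmetry and holomorphy, so it may apply to other measures defined by a stable fixed point, such as equilibria of mean-field games.

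## Appendix A. Details for §2

### A.1 Proof of Lemma 2 (Nondegeneracy of the minimizer)

**Part 1.** We use the argument of Otto and Villani (2000). By (A1), $F$ is lower semicontinuous on $(\mathcal P,W_2)$ and semiconvex along generalized geodesics. So it has a gradient flow from any $\rho$ with $F(\rho)<\infty$. The flow has speed $\sqrt J$ and satisfies $\frac{d}{dt}F=-J$ (Ambrosio et al., 2008, Chapters 10–11).

Put $\Phi=F-F(\nu)$. By (A2), $\Phi\to0$ along the flow, and $-\frac d{dt}\sqrt\Phi\ge\sqrt{\alpha J/2}$ as long as $\Phi>0$. The flow therefore has length at most $\sqrt{2\Phi(\rho)/\alpha}$. Its limit is a minimizer, hence equals $\nu$. This proves the inequality. Applying it to $\rho_0$ gives the moment bound.

**Part 2.** Let $\ell(\rho)=\int U_\nu\,d\rho+\int\rho\log\rho$. By convexity of the negative entropy,
$$0\le F((1-t)\nu+t\rho)-F(\nu)\le t\,(\ell(\rho)-\ell(\nu))+O(t^2).$$
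So $\nu$ minimizes $\ell$ on $\mathcal P$. Testing with the normalized restrictions of $e^{-U_\nu}$ to balls gives $\ell(\nu)\le-\log\int e^{-U_\nu}$. Hence the integral is finite, and $\nu\propto e^{-U_\nu}$ by the Gibbs variational principle.

Expanding the quadratic term of $F$ around $\nu$ now gives the identity. We may replace $U$ by $k$ in it because $\rho-\nu$ has mass zero. Since $\nabla_xU(x,y)$ is $1$-Lipschitz in $y$,
$$|\nabla k_{\rho-\nu}|=|\nabla U_\rho-\nabla U_\nu|\le W_1(\rho,\nu). \tag{7}$$
Integrating $k_{\rho-\nu}$ against $\rho-\nu$ gives $|k[\rho-\nu]|\le W_1(\rho,\nu)^2$.

**Part 3.** Let $\nu_t=(1+tg)\nu$ for small $t>0$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Then $2H_\nu(\nu_t)=t^2\|g\|^2+O(t^3)$. By Parts 1 and 2,
$$t^2\big(\|g\|^2+k[g\nu]\big)+O(t^3)\ \ge\ \alpha W_2(\nu_t,\nu)^2\ \ge\ \alpha t^2\,|k[g\nu]|.$$
Divide by $t^2$ and let $t\to0$.

**Part 4.** We first prove a Poincaré inequality. Let $g$ have mean zero, and be smooth and constant outside a compact set. We have $W_1(\nu_t,\nu)\le t\int|x||g|\,d\nu\le tM\|g\|$. Thus $|k[g\nu]|\le M^2\|g\|^2$, and the last display gives
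$$W_2(\nu_t,\nu)^2\le2\kappa M^2t^2\|g\|^2+O(t^3).$$
A Taylor expansion along an optimal coupling gives
$$t\|g\|^2=\int g\,d(\nu_t-\nu)\le\|\nabla g\|\,W_2(\nu_t,\nu)+O(t^2).$$
Hence $\|g\|^2\le C_P\|\nabla g\|^2$ with $C_P=2\kappa M^2$.

Next we prove an LSI with an additive defect. By (7) and the triangle inequality, $\sqrt{J(\rho)}\le\sqrt{J_\nu(\rho)}+W_1(\rho,\nu)$. By (A2) and Part 1, $\alpha W_2(\rho,\nu)\le\sqrt{J(\rho)}$.

Fix $\rho\in\mathcal P$ with $J_\nu(\rho)<\infty$, and let $s^2=\int|x|^2d\rho$. We apply these two inequalities to the mixture
$$\rho'=(1-t^2)\nu+t^2\rho,\qquad t=\alpha/2.$$
The point of mixing is that it shrinks $W_1$ faster than $W_2$. We have
$$W_2(\rho',\nu)\ge ts-M,\qquad W_1(\rho',\nu)\le t^2(s+M),\qquad J_\nu(\rho')\le t^2J_\nu(\rho),$$
the last by convexity. Therefore
$$\alpha(ts-M)\le t\sqrt{J_\nu(\rho)}+t^2(s+M).$$
This gives $s\le2\kappa\sqrt{J_\nu(\rho)}+5\kappa M$. Since $W_1(\rho,\nu)\le s+M$, Part 2 and (A2) yield
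$$H_\nu(\rho)\le\frac\kappa2J(\rho)+\frac12W_1(\rho,\nu)^2\le C\kappa^3\big(J_\nu(\rho)+M^2\big).$$

Finally, an inequality $H_\nu\le AJ_\nu+D$ and a Poincaré inequality with constant $C_P$ together imply $H_\nu\le\big(A+\frac14C_P(D+2)\big)J_\nu$ (Bakry et al., 2014, Proposition 5.1.3). This proves Part 4. $\square$

## Appendix B. Details for §4

Since $\nu\propto e^{-U_\nu}$, we have $\iint\nabla_xU\,d\nu\,d\nu=0$. With (A1), this gives
$$|\nabla_xU(x,y)|\le2M+|x|+|y|. \tag{8}$$

We will also use the following consequence of Hoeffding's inequality and a union bound.

**Net bound.** Suppose a class of complex functions is bounded by $A$ and has a $\xi$-net of size $e^D$ in the supremum norm. Take at least $CA^2(D+\Lambda)/\xi^2$ independent samples from any distribution. Then, with probability at least $1-e^{-\Lambda}$, every function in the class has empirical mean within $C\xi$ of its expectation.

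### B.1 Proof of Lemma 4 (A sampler of low accuracy)

Choose a step size $\epsilon\le\frac12$, a batch size $b=\lceil1/\epsilon\rceil$, and a number of steps $S$. Start with $Sb+1$ independent particles from $\rho_0$. At step $t=0,\dots,S-1$, remove the next $b$ particles in a fixed order, and let $\hat\rho_t$ be their empirical measure. Move each remaining particle by
$$x\leftarrow x-\epsilon\nabla U_{\hat\rho_t}(x)+\sqrt{2\epsilon}\,z,$$
with independent $z\sim\mathcal N(0,I)$. Output the last particle. This takes $O(S^2b^2)$ queries.

Given the batches removed before step $t$, the remaining particles are independent with a common law $\rho_t$. Put $\Phi_t=F(\rho_t)-F(\nu)$ and $s_t^2=\int|x|^2d\rho_t$. By Lemma 2, $s_t^2\le2M^2+4\kappa\Phi_t$.

We use the interpolation of Vempala and Wibisono (2019). Condition also on batch $t$. Let $X_0\sim\rho_t$, and let $(Z_\tau)$ be an independent Brownian motion. For $0\le\tau\le\epsilon$, let $\mu_\tau$ be the law of
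$$X_\tau=X_0-\tau\nabla U_{\hat\rho_t}(X_0)+\sqrt2\,Z_\tau.$$
For $\tau>0$, this law has a smooth positive density and velocity field
$$-\nabla\log\mu_\tau-\mathbb E[\nabla U_{\hat\rho_t}(X_0)\mid X_\tau].$$
Put $e_\tau=\nabla U_{\mu_\tau}(X_\tau)-\nabla U_{\hat\rho_t}(X_0)$. The chain rule, Young's inequality, and (A2) give
$$\frac d{d\tau}F(\mu_\tau)\le-\frac12J(\mu_\tau)+\frac12\mathbb E|e_\tau|^2\le-\alpha\big(F(\mu_\tau)-F(\nu)\big)+\frac12\mathbb E|e_\tau|^2.$$
We may integrate this from $\tau=0$. Indeed, $\int\mu_\tau\log\mu_\tau\le\int\rho_t\log\rho_t-n\log(1-\tau)$, by a change of variables and because convolution increases entropy.

By (A1),
$$\|e_\tau\|_{L^2}\le2\|X_\tau-X_0\|_{L^2}+\|\nabla U_{\rho_t}-\nabla U_{\hat\rho_t}\|_{L^2(\rho_t)}.$$
Now average over batch $t$. The square of the last term has mean at most $s_t^2/b$. By (8), the mean of $|X_\tau-X_0|^2$ is at most $2n\epsilon+C\epsilon^2(M^2+s_t^2)$. Since $n\le M^2$, the mean of $|e_\tau|^2$ is at most $C\epsilon(M^2+\kappa\Phi_t)$. Thus
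$$\mathbb E\Phi_{t+1}\le(e^{-\alpha\epsilon}+C\kappa\epsilon^2)\,\mathbb E\Phi_t+CM^2\epsilon^2.$$
For $\epsilon\le c/\kappa^2$, the factor in parentheses is at most $1-\alpha\epsilon/4$. Therefore
$$\mathbb E\Phi_S\le\Delta e^{-\alpha\epsilon S/4}+C\kappa M^2\epsilon.$$

The output law is $\bar\rho=\mathbb E\rho_S$. By convexity and Lemma 2, $W_2(\bar\rho,\nu)^2\le2\kappa\,\mathbb E\Phi_S$. It suffices to take $\epsilon=c\,\xi^2/(\kappa M)^2$ and $S=\lceil(4\kappa/\epsilon)\log(2+4\kappa\Delta/\xi^2)\rceil$. $\square$

### B.2 Proof of Lemma 5 (The pilot)

Apply Lemma 4 with $\xi=\gamma/(3R)$, and project the output onto $\Omega$. Call the resulting law $\tilde\rho$. The projection is $1$-Lipschitz, so (3) gives
$$W_1(\tilde\rho,\nu)\le\xi+e^{-\Lambda}\le2\xi.$$
Let $\hat\rho$ be the empirical measure of $\mathrm{poly}$ independent samples from $\tilde\rho$.

Consider the functions $y\mapsto\langle e,\nabla_xk(x,y)\rangle$ on $\Omega$, indexed by $x\in\Omega$ and unit vectors $e$. They are bounded by $R$, and they are $2$-Lipschitz in $x$ and $R$-Lipschitz in $e$. So they have a $c\xi$-net of size $(CR/\xi)^{2n}$. By the net bound, $|\nabla k_{\hat\rho}-\nabla k_{\tilde\rho}|\le\xi$ on $\Omega$, except with probability $e^{-\Lambda}$. With (7), this gives $|\nabla u|\le3\xi=\gamma/R$ on $\Omega$.

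By Hoeffding's inequality, $\int|y|\,d\hat\rho\le M+2\le3M$, except with probability $e^{-\Lambda}$. In that case $|\nabla u|\le W_1(\hat\rho,\nu)\le4M$ everywhere. $\square$

### B.3 Proof of Lemma 6 (Sampling from the pilot)

**The routine.** Let $V=U_{\hat\rho}$, so $\|\nabla^2V\|_{\rm op}\le1$. Run the proximal sampler with step size $\epsilon=1/(2n)$, starting from $\mathcal N(0,\frac12I)$. Each step draws $y\sim\mathcal N(x,\epsilon I)$, and then draws a new $x$ from the density proportional to $e^{-V_y}$, where $V_y(x)=V(x)+n|x-y|^2$.

The Hessian of $V_y$ lies between $(2n-1)I$ and $(2n+1)I$. We use gradient descent to find $\hat x$ with $|\nabla V_y(\hat x)|\le1$. We then use rejection sampling, with the Gaussian envelope given by
$$V_y(x)\ge V_y(\hat x)+\langle\nabla V_y(\hat x),x-\hat x\rangle+\tfrac{2n-1}2|x-\hat x|^2.$$
This is exact. By Jensen's inequality, the acceptance probability is at least $\mathbb Ee^{-|x-\hat x|^2}\ge e^{-2}$.

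We abort if gradient descent exceeds a $\mathrm{poly}$ cap, if $8\Lambda$ consecutive proposals are rejected, or if the final point is outside $\Omega$. Each conditional law has density at most $((2n+1)/6)^{n/2}$, by the upper bound on its Hessian. This proves the density bound for every pilot.

**A Poincaré inequality for $\pi$.** Now let the pilot be good. We use a perturbation argument in the style of Aida and Shigekawa (1994). By (3) and (4),
$$\log\int e^{2|\nabla u|^2/\lambda}\,d\nu\le1.$$
For smooth compactly supported $\varphi$, put $g=(\varphi-\bar\varphi)e^{-u/2}$, where the constant $\bar\varphi$ is chosen so that $\int g\,d\nu=0$. Put $D=\int|\nabla g|^2d\nu$. The LSI gives $\operatorname{Ent}_\nu(g^2)\le2D/\lambda$ and $\int g^2d\nu\le D/\lambda$. By the variational formula for entropy,
$$\int g^2|\nabla u|^2d\nu\le\frac\lambda2\Big(\operatorname{Ent}_\nu(g^2)+\int g^2d\nu\Big)\le\frac32D.$$
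Since $\nabla g=e^{-u/2}\nabla\varphi-\frac12g\nabla u$, we obtain $D\le2\int|\nabla\varphi|^2e^{-u}d\nu+\frac34D$. Hence
$$\operatorname{Var}_\pi(\varphi)\le\frac8\lambda\int|\nabla\varphi|^2d\pi.$$

**Convergence.** We have $|u(x)|\le4M|x|$. By (3), it follows that $\pi(\Omega^c)\le Ce^{-\Lambda}$ and $\int|x|\,d\pi\le\mathrm{poly}$. By (8), $|\nabla V(0)|\le2M+R$. Consequently
$$\int e^{V(0)-V}\le2\int_\Omega e^{V(0)-V}\le e^{\mathrm{poly}}.$$
Also $V(x)-V(0)\le|x|^2+\mathrm{poly}$. So the initial law has density at most $e^{\mathrm{poly}}$ with respect to $\pi$.

If $\pi$ has Poincaré constant $C_P$, then each step of the proximal sampler contracts the $\chi^2$-divergence by the factor $(1+\epsilon/C_P)^{-2}$ (Chen, Chewi, Salim and Wibisono, 2022, Theorem 4). Thus $\mathrm{poly}$ steps of the uncapped chain give total variation error at most $e^{-\Lambda}$.

It remains to bound the probability of an abort. The bound $e^{\mathrm{poly}}$ on the relative density persists along the uncapped chain. By Markov's inequality, at each step $|y|\le e^{\mathrm{poly}}$ except with probability $e^{-\Lambda}$. For such $y$, gradient descent started at $y$ finishes in $\mathrm{poly}$ iterations, since the condition number of $V_y$ is at most $3$. A rejection loop fails with probability at most $(1-e^{-2})^{8\Lambda}\le e^{-\Lambda}$. So aborts have negligible probability. Finally, $p$ is within $Ce^{-\Lambda}$ of $\pi$. $\square$

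### B.4 Proof of Lemma 7 (Stability of the iteration)

**The linearization.** For a bounded complex function $d$ on $\Omega$, let $\operatorname{sd}(d)=\|d-\nu'(d)\|_{L^2(\nu')}$ and
$$\mathsf Kd(x)=\int k(x,y)\big(d(y)-\nu'(d)\big)\,\nu'(dy).$$
Then $\|\mathsf Kd\|_\infty\le B\operatorname{sd}(d)$.

Composing $\mathsf K$ with centering gives a self-adjoint operator on the mean-zero subspace of $L^2(\nu')$. Its spectrum is bounded above by $B$. Apply Part 3 of Lemma 2 to functions that vanish outside $\Omega$. Since $\nu(\Omega)\ge1-\alpha/4$, the spectrum is bounded below by
$$-\frac1{(1+\alpha)\,\nu(\Omega)}\ge-1+\frac\alpha4.$$
So the operator $\mathsf A=(1-\eta)I-\eta\mathsf K$ satisfies
$$\operatorname{sd}(\mathsf Ad)\le\Big(1-\frac{\eta\alpha}4\Big)\operatorname{sd}(d),\qquad\|\mathsf Ad\|_\infty\le(1-\eta)\|d\|_\infty+\eta B\operatorname{sd}(d).$$
Put $\theta=\alpha/(8B)$, and define the norm $[d]=\operatorname{sd}(d)+\theta\|d\|_\infty$. Then
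$$\theta\|d\|_\infty\le[d]\le2\|d\|_\infty,\qquad[\mathsf Ad]\le\Big(1-\frac{\eta\alpha}8\Big)[d]. \tag{9}$$

**The induction.** Put $d_t=v_t-u$ and $r=c_1(\alpha/B)^3$, with $c_1$ small. We show that $v_t\in\mathcal V$ and $[d_t]\le r$ for all $t$. This holds at $t=0$ if $c_0\le c_1/2$, because $[u]\le2\gamma$.

Assume it holds at $t$. Then $|q(e^{v_t})-1|\le\gamma+e^{1/10}-1\le\frac12$. We make three approximations in (5), each uniform on $\Omega$.

* Replacing $q$ by $p$ changes the quotient by at most $CB\|q-p\|_{\mathcal F}$, by the definition of $\mathcal F$.
* The quotient at $p$ equals $k_{e^{d_t}\nu'}/\nu'(e^{d_t})$. By Taylor expansion, it is within $CB\|d_t\|_\infty^2$ of $k_{\nu'}+\mathsf Kd_t$.
* By (3), $\|k_{\nu'}-k_\nu\|_\infty\le CBe^{-\Lambda}$.

Since $u=k_{\hat\rho}-k_\nu$, these give
$$\|d_{t+1}-\mathsf Ad_t\|_\infty\le C\eta B\big(\|d_t\|_\infty^2+\|q-p\|_{\mathcal F}+e^{-\Lambda}\big).$$
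By (9), $\|d_t\|_\infty^2\le r[d_t]/\theta^2=64c_1(\alpha/B)[d_t]$. For $c_1$ small enough, we conclude that
$$[d_{t+1}]\le\Big(1-\frac{\eta\alpha}{16}\Big)[d_t]+C\eta B\big(\|q-p\|_{\mathcal F}+e^{-\Lambda}\big). \tag{10}$$
The last term is at most $2C\eta B\gamma$. This is at most $\eta\alpha r/16$ once $c_0$ is small relative to $c_1$. Hence $[d_{t+1}]\le r$, and
$$\|v_{t+1}\|_\infty\le\gamma+r/\theta\le\tfrac1{10}.$$

Finally, write $v_t=k_\tau$ with $|\tau|\le30m$. Then $v_{t+1}=k_{\tau'}$, where
$$\tau'=(1-\eta)\tau+\eta\Big(\hat\rho-\frac{e^{v_t}q}{q(e^{v_t})}\Big).$$
The measure in parentheses has norm at most $1+22e^{1/10}m\le30m$. So $v_{t+1}\in\mathcal V$, and the induction is complete.

Iterating (10) for $T$ steps gives
$$[d_T]\le re^{-\Lambda}+C\kappa B\big(\|q-p\|_{\mathcal F}+e^{-\Lambda}\big).$$
The lemma follows from (9). $\square$

### B.5 Proof of Lemma 8 (Uniform convergence)

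By the net bound, it suffices to show that for $\xi\in(0,1)$, the class $\mathcal F$ has a $\xi$-net whose size has logarithm at most $(\Lambda/\xi)^C$. We use Maurey's empirical method.

Let $k_\tau\in\mathcal V$. By the polar decomposition of $\tau$, we can write
$$k_\tau(x)=30m\,\mathbb E[\zeta\,k(x,Y)]$$
for a random pair $(\zeta,Y)$ with $|\zeta|\le1$ and $Y\in\Omega$. The functions $(\zeta,y)\mapsto30m\,\zeta\,k(x,y)$, indexed by $x\in\Omega$, are bounded by $30mB$ and are $30mR$-Lipschitz in $x$. Apply the net bound to them. It shows that there are $s\le(\Lambda/\xi)^C$ pairs $(\zeta_i,y_i)$, with $s$ independent of $\tau$, such that
$$\Big\|k_\tau-\frac{30m}s\sum_{i=1}^s\zeta_i\,k(\cdot,y_i)\Big\|_\infty\le\xi.$$

Round each pair to a net of mesh $\xi/(60mB)$. This changes the approximation by at most $\xi$. So $\mathcal V$ has a $2\xi$-net whose size has logarithm at most $s(n+2)\log(\mathrm{poly}/\xi)$. Doubling the radius, we may take the net inside $\mathcal V$.

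The maps $v\mapsto e^v$ and $(x,v)\mapsto B^{-1}k(x,\cdot)e^v$ are $C$-Lipschitz on $\mathcal V$ and on $\Omega\times\mathcal V$. Taking also a net of $\Omega$, and rescaling $\xi$, gives the required net of $\mathcal F$. $\square$

## Appendix C. Details for §5

Fix a nonzero smooth function $\psi\ge0$, supported in $(0,1)$, with $|\psi|,|\psi'|,|\psi''|\le\frac1{10}$. Since $Q\ge1$, we may assume that $\delta$ is small.

### C.1 Proof of Proposition 10 (Evaluating the density)

Here $\nu\propto e^{-f(x)-\mu x}$, where $\mu$ is the mean of $\nu$. For an integer $D\ge1$, let $f_0(x)=x^2/2$ and
$$f_i=f_0+\psi_i,\qquad\psi_i(x)=D^{-2}\psi\big(D(x-1)-i+1\big),\qquad i=1,\dots,D.$$
The bumps $\psi_i$ have disjoint supports in $(1,2)$. For all these potentials, $\log(\nu(1)/\nu(0))=-\frac12-\mu$.

For $f_0$ we have $\mu=0$. For $f_i$, two integrations by parts give
$$2\mu=-\int\psi_i'\,d\nu=-\int\psi_i\,(f_i'+\mu)\,d\nu.$$
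If $|\mu|\le\frac14$, then $f_i'+\mu\ge\frac12$ and $\nu\ge c$ on $[1,2]$. In all cases, therefore, $|\mu|\ge cD^{-3}$.

Choose $D$ of order $\delta^{-1/3}$ so that $cD^{-3}>2\delta$. The algorithm must then distinguish $f_0$ from every $f_i$ with advantage $\frac13$. On input $f_0$, the support of some $\psi_i$ is queried with probability at most $Q/D$. Until that happens, the runs on $f_0$ and $f_i$ coincide. So $Q\ge D/3$. $\square$

### C.2 Proof of Theorem 11 (The porous medium energy)

We use the polynomial method, as in Nisan and Szegedy (1994). Let $D=4Q^2$. For $\sigma\in\{0,1\}^D$, put
$$f_\sigma(x)=\frac{x^2}2+D^{-2}\sum_{i=1}^D\sigma_i\,\psi(Dx-i+1).$$
If $\sigma$ has $j$ ones, then the minimizer of $F_2$ is $\nu_\sigma=(r_j^2/2-f_\sigma)_+$, where
$$\frac23r_j^3=1+jD^{-3}\int\psi.$$
To check the normalization, note that $r_j\ge(3/2)^{1/3}$. Hence $r_j^2/2-f_\sigma$ is positive on $[0,1]$, which contains all the bumps.

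Let $A=(r_{D/2},\infty)$. If $j\le D/2$, then $\nu_\sigma(A)=0$. If $j=D/2+1$, then
$$\nu_\sigma(A)\ge\tfrac12(r_{D/2+1}-r_{D/2})^2\ge cD^{-6}.$$

The answer to each query depends on at most one bit of $\sigma$. So the probability that the output lies in $A$ is a multilinear polynomial in $\sigma$ of degree at most $Q$. Averaging over all $\sigma$ with $j$ ones gives a univariate polynomial $g(j)$ of degree at most $Q$. By the accuracy assumption,
$$|g(j)|\le\delta\quad(j=0,\dots,D/2),\qquad g(D/2+1)\ge cD^{-6}-\delta.$$

Let $\|\cdot\|$ be the supremum norm on $[0,D/2]$. This interval has length $2Q^2$, so Markov's polynomial inequality gives $\|g^{(l+1)}\|\le\|g^{(l)}\|$ for every $l\ge0$. Each point of the interval is within $\frac12$ of an integer. Thus $\|g\|\le\delta+\frac12\|g\|$, and so $\|g\|\le2\delta$. A Taylor expansion at $D/2$ now gives $g(D/2+1)\le2e\delta$. Therefore $\delta\ge cD^{-6}$, that is, $Q\ge c\,\delta^{-1/12}$. $\square$
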